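# Articulation, Direct Convergence, and the Compatibility of Ockham's Razors

Claude

*Autonomous unpublished manuscript*

## Chapter 1. Introduction

Three things are at issue in this work: the avoidance of *cycles* of opinion, the avoidance of needless *reversals* of opinion, and the freedom to *articulate* a theory into more specific versions.

Genin (2015) derives a form of Ockham's razor from each of the first two. Avoiding cycles requires the *vertical* razor, which demands falsifiable conjectures. Avoiding needless reversals requires the *horizontal* razor, which permits dismissing an answer only in favor of a simpler possibility. He shows that articulation always secures the first norm: every solvable question has a refinement that is solvable without cycles. We ask whether articulation can secure both norms at once.

### 1.1 Articulation and the Norms of Direct Convergence

The norms pull in opposite directions. Suppose you measure a rational parameter and ask whether it is dyadic. Nature can force any sequence of reversals, so none of your reversals is needless, but cycles are inevitable. Ask instead for the exact value, and the cycles can be avoided. But now no answer is simpler than another, so every convergent method violates the horizontal razor.

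Our main result is that a better articulation exists.

> Every solvable question with finitely many answers, on a metrizable space, has a refinement that is solved by a method that is both cycle free and reversal optimal. In that refinement, simplicity alone leads to the truth, with no tie-breaking bias (Proposition 5).

No bound on mind changes is assumed, and the space need not be complete. For infinite questions we determine exactly when there is a simplicity-driven refinement over a metrizable space (Proposition 6), and exactly when there is a locally closed, eventually tree-like refinement over discrete data (Proposition 7). Counterexamples show that the hypotheses are needed. We also show that the refinement cannot always be *stratified*, even for a yes-or-no question about one real number (Proposition 8).

### 1.2 Learning Theory and Refinement

The closest earlier results are the refinement theorems of Baltag, Gierasimczuk and Smets (2016, Proposition 4) and Genin (2015, Propositions 24–27). Their pseudo-stratifications do not control reversals: the exact-value question above is one of them. The relation between the two norms and Ockham's razor is developed further by Kelly, Genin and Lin (2016) and Genin and Kelly (2019).

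One point may have hidden our question. Taken together, Propositions 33 and 34 of Genin (2015) say that a problem with a reversal optimal solution is already locally closed. The dyadic question shows otherwise, as does Genin's own parity example. The necessity half of his Proposition 34 relies on a lemma that assumes local closedness. We do not use his Propositions 33–35.

Our tools have familiar sources. Well-quasi-orders are standard in the study of finite partitions, following Hertling and Selivanov (see Selivanov, 2018). The construction in Chapter 3 combines the finite extension method with a symmetry argument like the one behind topological zero-one laws (Kechris, 1995). Chapter 6 builds on Kuratowski's (1922) observation that closure and the Boolean operations can generate infinitely many sets from one.

### 1.3 The Plan of the Work

Chapter 2 isolates a topological condition under which both norms can be met. Chapter 3 constructs refinements that satisfy it. Chapter 4 treats infinite questions about data streams. Chapters 5 and 6 give the negative results, and Chapter 7 draws a moral.

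## Chapter 2. Forcible Paths and Rooted Questions

### 2.1 Problems and Methods

We follow Genin (2015). A **problem** $(W,\mathcal O,\mathcal Q)$ consists of a set of worlds, a countable topological basis of **information states** closed under nonempty intersection, and a **question**, which is a countable partition of $W$ into **answers**. Write $\mathcal Q(X)$ for the union of the answers meeting $X$. A set is **locally closed** iff it is closed in some neighborhood of each of its points. A question is locally closed iff its answers are.

A **method** $\lambda$ assigns each nonempty state $E$ a conjecture with $\varnothing\ne\mathcal Q(\lambda(E))\subseteq\mathcal Q(E)$. It is a **solution** iff each world $w$ lies in a **locking** state $E$, meaning that $\mathcal Q(\lambda(F))=\mathcal Q(w)$ for all states $F$ with $w\in F\subseteq E$.

Conjectures made at nonempty states $E_1\supset\dots\supset E_n$ form a **reversal sequence** iff consecutive sets $X_i=\mathcal Q(\lambda(E_i))$ are disjoint. The sequence is a **cycle** iff $n>1$ and $X_n\subseteq X_1$. It is **forcible** iff every solution has a reversal sequence whose corresponding sets satisfy $X_i'\subseteq X_i$. A solution is **reversal optimal** iff all its reversal sequences are forcible.

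The **vertical razor** requires $\mathcal Q(\lambda(E))\cap E$ to be closed in $E$. The **horizontal razor** requires $\mathcal Q(\lambda(E))$ to meet $\overline B$ for every answer $B$ meeting $E$. A problem is **simplicity driven** iff, for each $w$ and all sufficiently small states containing $w$, the only answer with a nonempty closed trace on the state is $\mathcal Q(w)$. In that case, one reaches the truth by conjecturing the disjunction of the currently falsifiable answers.

We cite three results from Genin (2015).

* **G1** (Proposition 16). A problem is solvable iff each answer is a countable union of locally closed sets.
* **G2** (Proposition 28). A reversal sequence is forcible iff $X_1\cap\overline{X_2\cap\overline{\cdots\cap\overline{X_n}}}\neq\varnothing$.
* **G3** (Propositions 21, 22, 30). Cycle free solutions obey the vertical razor. Reversal optimal solutions obey the horizontal razor.

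Applying the razors at locking states gives two necessary conditions.

* **(V)** If some solution obeys the vertical razor, the question is locally closed.
* **(H)** If some solution obeys the horizontal razor, each $w$ has a neighborhood $E$ such that $\mathcal Q(w)\cap\overline B\ne\varnothing$ for every answer $B$ meeting $E$.

### 2.2 Paths

**Definition 1 (Paths).** A **word** is a finite sequence of answers. Its **path** is given by $[\varnothing]=W$ and $[Au]=A\cap\overline{[u]}$. A word is **reduced** iff consecutive letters differ, and **injective** iff all its letters differ. A **subword** is obtained by deleting letters.

**Lemma 1.**

1. *If $u$ is a subword of $u'$, then $[u']\subseteq\overline{[u]}$.*
2. *$A\cap\overline{[Au]}=[Au]$. So every path is the path of a reduced word.*
3. *In a locally closed question, every reduced word with nonempty path is injective.*

*Proof.* (1) Induct on the length of $u'=Au''$. If $u$ is a subword of $u''$, then $[u']\subseteq\overline{[u'']}\subseteq\overline{[u]}$. Otherwise $u=Au_0$ with $u_0$ a subword of $u''$, and $[u']\subseteq A\cap\overline{[u_0]}=[u]$.

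(2) This follows from $\overline{[Au]}\subseteq\overline{[u]}$.

(3) A repetition yields a subword $ABA$ with $B\neq A$. But $[BA]$ lies in the closed set $\overline A\setminus A$, so $[ABA]=\varnothing$. Apply (1). □

**Lemma 2** (Higman, 1952). *Over a finite alphabet, every decreasing sequence of subword-closed sets of words is eventually constant.*

### 2.3 Rooted Questions

**Definition 2 (Rooted and Ockham Questions).** An open neighborhood $E$ of $w$ is **rooted at** $w$ iff every path meeting $E$ has $w$ in its closure. A question is **rooted** iff every world has such a neighborhood. An **Ockham question** is one that is rooted and locally closed.

Whatever Nature can force in a state rooted at $w$, she can still force after presenting more information true in $w$. Smaller neighborhoods of $w$ remain rooted at $w$.

**Proposition 1.** *If some neighborhood of $w$ meets only finitely many answers, then some neighborhood is rooted at $w$. Furthermore, a question with a rooted refinement is rooted.*

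*Proof.* Let $E_0\supseteq E_1\supseteq\cdots$ be a neighborhood base at $w$, where $E_0$ meets finitely many answers. By Lemma 1, the sets $\{u:[u]\cap E_n\neq\varnothing\}$ are subword-closed and use a finite alphabet. By Lemma 2 they stabilize at some $n$. Then $E_n$ is rooted at $w$.

Suppose that $\mathcal R$ is rooted and refines $\mathcal Q$. The closure of a union of $\mathcal R$-paths is then the union of their closures. By induction on length, every $\mathcal Q$-path is a union of $\mathcal R$-paths. So a neighborhood rooted at $w$ for $\mathcal R$ is rooted at $w$ for $\mathcal Q$. □

**Proposition 2.** *Every solvable, rooted question has a reversal optimal solution. An Ockham question is simplicity driven, and has a solution that is both reversal optimal and cycle free.*

*Proof.* Let $\mu$ be a solution. Define

$$\lambda(E)=\begin{cases}E\cap\mathcal Q(w)&\text{if $E$ is rooted at some $w$ with }\mathcal Q(\mu(E))=\mathcal Q(w),\\ E&\text{otherwise.}\end{cases}$$

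A state that is rooted at $w$ and locking for $\mu$ at $w$ is locking for $\lambda$. So $\lambda$ is a solution.

Consider a reversal sequence at $E_1\supset\dots\supset E_n$. The conjecture $E_i$ cannot be reversed, so for $i<n$ the first clause applies, with a root $w_i$ and answer $A_i$. Let $A_n$ be an answer meeting $\lambda(E_n)\subseteq E_n$. If $[A_{i+1}\cdots A_n]$ meets $E_{i+1}$, it meets $E_i$, and therefore $w_i\in[A_i\cdots A_n]$. By backward induction, $[A_1\cdots A_n]$ meets $E_1$. By G2 the sequence is forcible, even in the problem restricted to $E_1$.

An Ockham question is solvable by G1. For such a question, Lemma 1(3) gives $A_n\ne A_1$ when $n>1$, so $\lambda$ is cycle free. In small neighborhoods of $w$, the answer $\mathcal Q(w)$ is closed. Every other answer meeting such a neighborhood has $w$ in its closure, and so is not closed there. □

In particular, every solvable finite question has a reversal optimal solution. The difficulty is to preserve optimality when its answers must be split into infinitely many locally closed parts.

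Ockham questions are closely related to Genin's **eventually tree-like** problems. In those problems, every sufficiently small state $E$ containing $w$ has two properties. Each path meeting $E$ can be extended, by prefixing answers, to one with a nonempty closed trace on $E$. And every such trace lies in $\mathcal Q(w)$.

**Proposition 3.** *A locally closed question is rooted iff it is eventually tree-like for every information basis of the topology.*

*Proof.* $\Rightarrow$: Let $E$ be rooted at $w$, with $A=\mathcal Q(w)$ closed in $E$. If $[u]$ meets $E$, then $[Au]\cap E$ is closed in $E$ and contains $w$. Every nonempty closed trace contains $w$, and so lies in $A$.

$\Leftarrow$: Take a basis closed under finite unions. Let $E$ witness the condition at $w$, with $A$ closed in $E$. Suppose $[u]$ meets $E$ and $w\notin\overline{[u]}$, with $u$ as short as possible. Then $u$ does not begin with $A$. Choose a state $G\subseteq E\setminus A$ meeting $[u]$, and a state $F$ with $w\in F\subseteq E\setminus\overline{[u]}$. Every extension of $[u]$ lies in $\overline{[u]}$, so none meets $A$ within $F\cup G$. Contradiction. □

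## Chapter 3. Generic Articulations

We first cut the answers into small pieces. We then reassemble the pieces so freely that, near any world, all but finitely many articulations of a theory are interchangeable. That brings an infinite question within the reach of Lemma 2.

### 3.1 Mosaics

**Definition 3 (Mosaics).** A **mosaic** for $\mathcal Q$ is a countable family $(P_i,U_i,A_i)_{i\in I}$. Each $U_i$ is nonempty and open, each $A_i$ is an answer, and each **piece** $P_i\subseteq U_i\cap A_i$ is closed in $U_i$. The pieces, which may be empty, are disjoint and cover $W$. We also require the following.

* **M1.** For each $w$, the set $K(w)=\{i:w\in\overline{U_i}\}$ is finite.
* **M2.** If $i\notin K(w)$, then $w$ has a neighborhood $E$ such that $U_i\cap U_j=\varnothing$ whenever $v\in E$ and $j\in K(v)\setminus K(w)$.

Let $i(w)\in K(w)$ be the index of the piece containing $w$.

**Lemma 3.** *Every solvable question on a metrizable space has a mosaic.*

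*Proof.* Since $W$ is second countable, it has a totally bounded metric $d$. Locally closed sets are $F_\sigma$, so by G1 there are closed sets $F_0,F_1,\dots$ covering $W$, each inside one answer. Let $G_n=\bigcup_{m<n}F_m$ and $\rho_n(w)=\min(1,d(w,G_n))$, where $d(w,\varnothing)=\infty$.

For $n,k\geq0$, cover the layer $\{2^{-k-1}<\rho_n\le2^{-k}\}$ by finitely many open balls of radius $2^{-n-k-2}$ centered in it. These balls are the $U_i$. Enumerate the balls belonging to each $n$. The piece of a ball is its intersection with $F_n$, minus the earlier balls in that enumeration. Its answer is one containing $F_n$. These pieces partition $F_n\setminus G_n$, and each is closed in its ball.

On the closure of an $(n,k)$-ball we have $2^{-k-2}<\rho_n<2^{-k+1}$. Since $\rho_n(w)=0$ for all large $n$, M1 follows.

For M2, let $\delta=d(w,U_i)>0$. Only finitely many balls have diameter at least $\delta/2$. Choose $E$ within distance $\delta/2$ of $w$, missing the closures of those of them whose indices are outside $K(w)$. If $v\in E$ and $j\in K(v)\setminus K(w)$, then every point of $U_j$ is at distance less than $\delta$ from $w$. So $U_j$ misses $U_i$. □

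### 3.2 Labelling the Pieces

Fix a mosaic. A **label** is an element of $\mathcal Q\times\mathbb N$, and its **color** is its first coordinate. A **labelling** is a partial function $p$ from $I$ to labels such that $p(i)$ has color $A_i$, and $p(i)\neq p(j)$ whenever $i\ne j$ and $U_i\cap U_j\ne\varnothing$. A finite labelling extends to any further index, by using a new label.

Given a total labelling $\ell$, let each label $a$ also denote the union of the pieces that bear it. If $\ell(i)=a$, then

$$a\cap U_i=P_i. \tag{1}$$

So the nonempty sets $a$ form a locally closed refinement $\mathcal R_\ell$ of $\mathcal Q$. Words of labels have paths as in Definition 1.

**Definition 4 (Patterns).** Let $S(w)$ be the finite set of labels $\ell(K(w))$. The **$w$-pattern** of a word of labels is obtained by replacing each label outside $S(w)$ with its color.

**Proposition 4 (Homogeneity).** *Every mosaic has a total labelling with the following property. Let $r$ be an injective word of labels. If every neighborhood of $w$ meets the path of some injective word with the same $w$-pattern as $r$, then $w\in\overline{[r]}$.*

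*Proof.* We first predict the closures of paths from finitely many labels. For a labelling $p$ defined at least on $K(w)$, define $(w,p)\Vdash r$ by recursion on $r$. The relation always holds for the empty word. Let $(w,p)\Vdash ar$ iff every neighborhood of $w$ contains a world $v$ for which some labelling $q$ of $K(w)\cup K(v)$ satisfies

$$q|_{K(w)}=p|_{K(w)},\qquad q(i(v))=a,\qquad (v,q)\Vdash r.$$

The relation depends on $p$ only through $p|_{K(w)}$. By induction on $r$, every color-preserving permutation $\pi$ of the labels satisfies

$$(w,p)\Vdash r\quad\text{iff}\quad(w,\pi p)\Vdash\pi r. \tag{2}$$

Next we construct $\ell$. A *task* is a triple $(E,a,r)$ consisting of a state, a label and a word of labels. A finite labelling $p$ *fulfills* it iff some $v\in E$ has $K(v)\subseteq\operatorname{dom}p$, $p(i(v))=a$ and $(v,p)\Vdash r$. Enumerate the countably many tasks and indices, and let $p_0=\varnothing$. If some finite extension of $p_n$ fulfills the $n$th task, pass to such an extension. Then label the $n$th index if necessary, and call the result $p_{n+1}$. Let $\ell=\bigcup_np_n$.

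We claim that the predictions are correct at every world:

$$w\in\overline{[r]}\quad\text{iff}\quad(w,\ell)\Vdash r. \tag{3}$$

This is trivial for the empty word. Assume it for $r$, so that $v\in[ar]$ iff $\ell(i(v))=a$ and $(v,\ell)\Vdash r$. If $w\in\overline{[ar]}$, then restrictions of $\ell$ witness $(w,\ell)\Vdash ar$.

Conversely, suppose $(w,\ell)\Vdash ar$, and let $E$ be a state containing $w$. Say that $(E,a,r)$ is the $n$th task. Let $p$ be the restriction of $\ell$ to $\operatorname{dom}p_n\cup K(w)$. Apply M2 to the finitely many $i\in\operatorname{dom}p\setminus K(w)$, to get one neighborhood $E'\subseteq E$ that works for all of them. Take $v\in E'$ and $q$ as in the definition of $\Vdash$.

The labellings $p$ and $q$ agree on $K(w)$. If $i\in\operatorname{dom}p\setminus K(w)$ and $j\in\operatorname{dom}q\setminus K(w)$, then $U_i\cap U_j=\varnothing$, and in particular $i\ne j$. So $p\cup q$ is a finite labelling that extends $p_n$ and fulfills the task. Therefore $p_{n+1}$ fulfills it too. By the inductive hypothesis, $[ar]$ meets $E$. That proves (3).

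Finally, let $r=ar_0$ satisfy the hypothesis of the Proposition. Given a neighborhood of $w$, take in it a world $v\in[r']$, where $r'$ is injective and has the same $w$-pattern as $r$. Since both words are injective, some color-preserving permutation $\pi$ fixes $S(w)$ pointwise and sends $r'$ to $r$. Let $q$ be the restriction of $\pi\ell$ to $K(w)\cup K(v)$. Then $q$ agrees with $\ell$ on $K(w)$, and $q(i(v))=a$. By (3) and (2), $(v,q)\Vdash r_0$. Thus $(w,\ell)\Vdash r$, and (3) gives $w\in\overline{[r]}$. □

### 3.3 Finite Questions

**Proposition 5 (Compatibility of the Razors).** *Let $W$ be metrizable, and let $\mathcal Q$ be solvable and finite, or just locally finite. Then $\mathcal Q$ has an Ockham refinement. That refinement is simplicity driven, and it has a cycle free, reversal optimal solution obeying both razors.*

*Proof.* Take $\ell$ from Lemma 3 and Proposition 4. Fix $w$ and a neighborhood base $E_0\supseteq E_1\supseteq\cdots$, where $E_0$ meets finitely many answers of $\mathcal Q$. Let $M_n$ be the set of $w$-patterns of injective words whose paths meet $E_n$.

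By Lemma 1(1), each $M_n$ is subword-closed. Its letters are labels in $S(w)$ or answers meeting $E_0$, so the alphabet is finite. By Lemma 2, the sequence stabilizes at some $n$.

Suppose $r$ is reduced and $[r]$ meets $E_n$. Then $r$ is injective by Lemma 1(3), and its pattern belongs to every $M_m$. By Proposition 4, $w\in\overline{[r]}$. So $\mathcal R_\ell$ is rooted. The rest follows from Proposition 2 and G3. □

### 3.4 Simplicity Alone

Call a question **closure-preserving** iff each $w$ has a neighborhood meeting only answers that have $w$ in their closure. This is Definition 2 for words of length one.

**Proposition 6.** *A solvable question on a metrizable space has a refinement that is simplicity driven for every information basis iff it is closure-preserving.*

*Proof.* $\Leftarrow$: Take $\ell$ from Lemma 3 and Proposition 4, and fix $w$. For $A\in\mathcal Q$, let $A^-$ be $A$ minus the sets $a\in S(w)$. Then $A^-=A$ with finitely many exceptions. So $w$ has a neighborhood $E$ missing every $A^-$, and every $a\in S(w)$, whose closure omits $w$.

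Suppose a label $a\notin S(w)$ of color $A$ meets $E$. Then $w\in\overline{A^-}$, and Proposition 4 gives $w\in\overline a$. So $\mathcal R_\ell$ is closure-preserving and locally closed. It is simplicity driven as in Proposition 2.

$\Rightarrow$: Let $\mathcal R$ be simplicity driven for a basis closed under finite unions. Then $\mathcal R$ is locally closed. Let $E$ witness the condition at $w$, and suppose that $b\in\mathcal R$ meets $E$ but $w\notin\overline b$. Choose a state $G\subseteq E$ in which $b$ is nonempty and closed, and a state $F\subseteq E$ containing $w$ and missing $b$. Then $b$ is closed in $F\cup G$. Contradiction. So $\mathcal R$ is closure-preserving, and hence so is $\mathcal Q$. □

## Chapter 4. Questions about Data Streams

Suppose that $W\subseteq\mathbb N^\omega$, with the topology generated by the **cylinders** determined by finite initial segments. Up to homeomorphism, these are all the zero-dimensional separable metrizable spaces. Cylinders are clopen, and any two that meet are nested.

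**Proposition 7 (Characterization over Data Streams).** *A question on $W\subseteq\mathbb N^\omega$ has an Ockham refinement iff it is solvable and rooted.*

Necessity follows from G1 and Proposition 1. For sufficiency, fix a solvable, rooted $\mathcal Q$. The alphabet may now be infinite, so we must cut without creating new patterns.

### 4.1 Cutting around the Paths

**Definition 5 (Links).** A **link** is a closed set of the form $[u]\cap B$, where $u$ is a nonempty $\mathcal Q$-word and $B$ is a cylinder. A set is **saturated** iff it includes every link that it meets.

Answers are saturated. Saturated sets are closed under complements and arbitrary unions. Write $F^*$ for the least saturated superset of $F$. The *classes* $\{v\}^*$ partition $W$.

**Lemma 4.** *There is a mosaic with saturated pieces, indexed by a tree, in which $K(w)$ consists of $i(w)$ and its ancestors, and $U_i\subseteq U_j\setminus P_j$ whenever $j$ is a proper ancestor of $i$.*

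*Proof.* First, if a cylinder $B$ is rooted at $v$, then $B\cup\{v\}^*$ is saturated. For suppose the link $[u]\cap B'$ meets $B$. If $B'\subseteq B$, the link lies in $B$. Otherwise $v\in B'\cap\overline{[u]}$, so the link, being closed, contains $v$.

Second, if $F$ is closed, so is $F^*$. For if $v\notin F^*$, choose a cylinder $B$ rooted at $v$ and missing $F$. Then $B\cup\{v\}^*$ is saturated and misses $F$, so it misses $F^*$.

Third, every open saturated set $O$ is a disjoint union of countably many clopen saturated sets. Let $C\subseteq O$ be a class, which is closed by the second step. For each $x\in C$ choose a cylinder $B_x\subseteq O$ rooted at $x$. Their union $N$ is open and saturated. If $y\notin N$, a cylinder containing $y$ and missing $C$ is nested with no $B_x$, and so misses $N$. Thus $N$ is clopen. Countably many such sets cover $O$, and successive differences make them disjoint.

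By G1 and the second step, $W$ is covered by closed saturated sets $F_0,F_1,\dots$, each inside an answer. Give the root of the tree the set $W$. At a node $i$ of level $n$, let $P_i=U_i\cap F_n$, and let $A_i$ contain $F_n$. The children of $i$ partition $U_i\setminus P_i$ into nonempty clopen saturated sets.

A world $w$ follows one branch, up to the first $n$ with $w\in F_n$. That gives the partition into pieces, M1, and the description of $K(w)$. For M2, let $E$ be the complement of the finitely many $U_j$ such that $j$ is $i$ or an ancestor of $i$, and $w\notin U_j$. This works because sets at incomparable nodes are disjoint. □

### 4.2 Comparing the Paths

Label this mosaic by Proposition 4. Write $c(r)$ for the word of colors of $r$.

**Lemma 5.** *Let $A=\mathcal Q(w)$, let $u$ be a nonempty reduced $\mathcal Q$-word, and let $r$ be a nonempty reduced word of labels.*

1. *Suppose the cylinder $B$ is rooted at $w$ for $\mathcal Q$, and $[u]$ meets $B\setminus P_{i(w)}$. Then $w\in[Au']$ for some reduced $Au'$ such that $u$ is a subword of $u'$.*
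2. *If $w\in[r]$, then $w$ lies in the path of a reduced $\mathcal Q$-word having $c(r)$ as a subword.*
3. *If $w\in[u]$, then $w\in[r']$ for some $r'$ with $c(r')=u$.*

*Proof.* (1) We have $w\in\overline{[u]}$. If $u$ does not begin with $A$, take $u'=u$. Otherwise $w\in[u]$ by Lemma 1(2). So $[u]\cap B$ meets the saturated set $P_{i(w)}$ without lying in it, and therefore is not closed. Choose $x\in B\cap\overline{[u]}\setminus[u]$. Its answer $X$ differs from $A$, by Lemma 1(2). Since $[Xu]$ meets $B$, we get $w\in[AXu]$.

(2) Induct on length, the case of one letter being trivial. Let $r=ar_0$. A cylinder rooted at $w$ for $\mathcal Q$ contains some $v\in[r_0]$. Since $r$ is reduced, $v\notin P_{i(w)}$. Apply the inductive hypothesis at $v$, and then (1).

(3) Induct on length, the case of one letter again being trivial. Let $u=Au_0$. Every neighborhood of $w$ meets some $[r_0]$ with $c(r_0)=u_0$. These words are reduced, hence injective. They have only finitely many $w$-patterns, so one pattern occurs in every neighborhood. Proposition 4 gives $w\in\overline{[r_0]}$ for some such $r_0$. Prefix the label of $w$. □

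*Proof of Proposition 7.* Fix $w$, and let $i=i(w)$, $a=\ell(i)$ and $A=\mathcal Q(w)$. By (1) of §3.2 and Lemma 4, the only label in $S(w)$ that meets $U_i$ is $a$, and $a$ is closed in $U_i$. Let $B\subseteq U_i$ be a cylinder rooted at $w$ for $\mathcal Q$. Suppose $r$ is reduced and $[r]$ meets $B$. We show that $w\in\overline{[r]}$.

If $r=ar_0$, it suffices to show this for $r_0$, whose path also meets $B$. So assume that $r$ is nonempty and does not begin with $a$. Take $v\in[r]\cap B$. Then $v\notin P_i$, and $v$ is in the closure of no label in $S(w)$. By Lemma 1(1), $r$ uses no such label.

By Lemma 5(2) at $v$ and then Lemma 5(1), we have $w\in[Au']$ for a reduced word with $c(r)$ a subword of $u'$. By Lemma 5(3), $w\in[ar']$ with $c(r')=u'$. The word $ar'$ is injective and all its letters meet $U_i$, so $r'$ uses no label in $S(w)$.

Choose a subword $r''$ of $r'$ with $c(r'')=c(r)$. Then $w\in\overline{[r'']}$, and the injective words $r''$ and $r$ have the same $w$-pattern. Proposition 4 gives $w\in\overline{[r]}$. □

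### 4.3 Arbitrary Spaces

Every solvable problem has a **stream version**. Its worlds are the sequences that enumerate the information states true in some $w$, and the answer at such a sequence is the answer at $w$.

**Corollary 1.** *The stream version of every solvable, rooted problem has an Ockham refinement. This includes every solvable finite question, on any space.*

*Proof.* Identify worlds with the same information states, which a solvable question cannot separate. Let $f$ send each stream to its world. Then $f$ is continuous. It is also open, since it maps the cylinder of $(E_1,\dots,E_n)$ onto $E_1\cap\dots\cap E_n$. So $f^{-1}$ commutes with closure, and preserves paths, rootedness and solvability. Apply Proposition 7. □

## Chapter 5. Where Articulation Fails

The first two examples show that neither metrizability nor finiteness can be dropped from Proposition 5. In each, the question has a reversal optimal solution, but no refinement has a solution obeying both razors.

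**Example 1.** Give $\mathbb N$ the cofinite topology, and ask whether the number is even. The question is solvable by G1, and has a reversal optimal solution by Propositions 1 and 2. Locally closed sets are finite or cofinite. So in a refinement satisfying (V), every answer is finite and closed. Every neighborhood is infinite, so (H) fails.

**Example 2.** For $i,j\ge1$, let $V_{ij}$ be the set of rationals in $(2^{-i}+2^{-i-j-1},\,2^{-i}+2^{-i-j})$. Let $W\subseteq\mathbb R$ consist of these sets, the points $2^{-i}$, and $0$. Each $V_{ij}$ is clopen in $W$. Split it into three dense sets $A_{ij},B_{ij},D_{ij}$. The answers are the sets $D_{ij}$, together with

$$A=\{0\}\cup\bigcup A_{ij},\qquad B=\{2^{-i}:i\ge1\}\cup\bigcup B_{ij}.$$

Take any solution. Let $\lambda(E)=E\cap X$ when that solution conjectures a single answer $X$, provided that $E\subseteq V_{ij}$ if $X=D_{ij}$. Otherwise let $\lambda(E)=E$. This is still a solution. In a reversal sequence, each conjecture but the last is a single answer. Choosing an answer that meets the last gives a word over some $\{A,B,D_{ij}\}$. Its path is dense in $V_{ij}$, so $\lambda$ is reversal optimal.

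Now let a refinement satisfy (H), and let $a$ be its answer at $0$. For all large $i$ and all $j$, the set $a$ meets the closure of an answer inside $D_{ij}$, and so meets $V_{ij}$. Hence $2^{-i}\in\overline a\setminus a$ for all large $i$. So $a$ is not locally closed, and (V) fails.

The third example shows that Proposition 7 does not extend to all metrizable spaces.

**Example 3.** *Some solvable, rooted question on a subspace of $\mathbb R^3$ has no Ockham refinement.*

A *model* of a reduced word $A_0\cdots A_m$ is a copy of the compact ordinal $\omega^m+1$, or a point if $m=0$. Its points of Cantor–Bendixson rank $j$ are assigned to $A_{m-j}$. To *plant* a word along a compact set $Z\subseteq\mathbb R^2\times\{0\}$ is to place countably many models of it vertically above points of $Z$, so that they accumulate at every point of $Z$. We list the models of all plantings in one sequence, and put the $j$th at heights in $(1/(j+1),1/j)$. Each model is then clopen.

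Build a plane figure as follows. For $i,k\geq1$, let

$$L_i=\{2^{-i}\}\times[0,1],\qquad J_{ik}=\{2^{-i}(1+2^{-k})\}\times[0,1],\qquad w=(0,0).$$

Let $Y$ be the union of $[-1,1]\times(1,2]$, the upper endpoints of the $J_{ik}$, and the closed segment from $w$ to $(-1,2)$. It is connected. Assign $Y$ and the $J_{ik}$ to an answer $A$, and the $L_i$ to an answer $B$.

Place scaled copies of the figure in disjoint closed discs converging to a new point $o$, which forms an answer by itself. Each copy has its own answers $A,B,D,C_{ik}$. For each copy, plant:

* $D$ along the closure of $Y$ in the plane, and $C_{ik}$ along $J_{ik}$;
* $AC_{ik}$ along $L_i$, and $BAC_{ik}$ at $w$;
* $ABAC_{ik}$ and $BAD$ at $o$.

Every answer is σ-compact, so the question is solvable.

*The question is rooted.* Consider the answers of one copy. The answers $C_{ik}$ and $D$ consist of isolated points. The closure of $[AB]$ misses $B$. The closure of $[BD]$ misses $A$, because $(0,1)$ is not in the figure. So, apart from an initial letter $\{o\}$, every reduced word with nonempty path is a subword of some $ABAC_{ik}$ or $BAD$.

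The point $o$ is in the closure of all those paths. The point $w$ lies in $[AD]$ and in every $[ABAC_{ik}]$ of its copy, and has a neighborhood missing $[BD]$. A point of $L_i$ lies in $[BAC_{ik}]$ for every $k$, and has a neighborhood missing $[AB]$ and all $C_{i'k}$ with $i'\ne i$. It either lies in $[BAD]$ or has a neighborhood missing $D$. Every remaining point has a neighborhood meeting finitely many answers, so Proposition 1 applies.

*No rooted refinement $\mathcal R$ is locally closed.* Let $M$ be $D$ or some $C_{ik}$. Suppose the $\mathcal R$-answer is not locally constant on $[AM]$ at $v$. Then a neighborhood rooted at $v$ contains some $v'\in[AM]$ with a different $\mathcal R$-answer. Rootedness at $v'$ and at $v$ gives $v\in[aa'm]$, for $\mathcal R$-answers $a\ne a'$ inside $A$ and $m$ inside $M$. This path consists of non-isolated points of $[AM]$.

For $M=D$, those points lie in $Y$, whose closure omits $o$. For $M=C_{ik}$, they lie in $J_{ik}\cup\{w\}$ or above $o$, so their closure misses $L_i$. Hence $\mathcal R$ is locally constant on $Y$ inside any neighborhood rooted at $o$. Likewise, it is locally constant on $J_{ik}$ inside any neighborhood rooted at a point of $L_i$.

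Choose a copy of the figure inside a neighborhood rooted at $o$. Its connected set $Y$ lies in one answer $a$. For each $i$, compactness shows that neighborhoods rooted at points of $L_i$ cover $J_{ik}$ for all large $k$. Those segments are connected and meet $Y$, so they lie in $a$. Thus $L_i\subseteq\overline a\setminus a$ for every $i$. The $L_i$ accumulate at $w\in a$, so $a$ is not locally closed.

## Chapter 6. Stratified Problems, Revisited

A locally closed question is **stratified** iff the closure of each answer is a union of answers. Genin (2015, §6.5) finds stratified questions especially apt for representing simplicity, but reports no methodological advantage in them. We show that insisting on them has a methodological cost.

**Proposition 8.** *There is a solvable question $\{H,\mathbb R\setminus H\}$ that has stratified refinements and Ockham refinements, but none of whose stratified refinements has a reversal optimal solution.*

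*Proof.* Let $C$ be the Cantor set. Enumerate as $C_1,C_2,\dots$ its intersections with the closed intervals of its usual construction. Partition the positive integers into infinite sets $N_1,N_2,\dots$. Say that a gap of $C$ has *type* $n$ iff it lies in the convex hull of $C_n$ and has length $3^{-k}$ with $k\in N_n$. Each gap has at most one type, and the gaps of type $n$ accumulate exactly on $C_n$.

Inside each gap of type $n$, place a compact set of order type $\omega^n+1$, with greatest element $t$, followed by an interval $(t,t']$. Let $H$ consist of these intervals and the points of even rank in these ordinals. Both $H$ and its complement are $F_\sigma$. So the question is solvable, and it has an Ockham refinement by Proposition 5.

For a stratified refinement, take $C$ as one answer, and each point of the ordinals and each $t'$ as a singleton. Cut each remaining open interval at a two-way infinite sequence of points tending to its ends. Take the cut points and the intervals between them as answers.

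Now suppose a stratified refinement $\mathcal R$ has a reversal optimal solution. By G3, (H) and stratification, $\mathcal R$ is closure-preserving. So the closure of *any* union of $\mathcal R$-answers is again such a union. Every set obtained from $H$ by closure and Boolean operations is therefore a union of $\mathcal R$-answers.

Let $X_0=\overline H$. Let $X_{m+1}=\overline{X_m\setminus H}$ for even $m$, and $X_{m+1}=\overline{X_m\cap H}$ for odd $m$. By induction, for $m\geq1$ the set $X_m$ consists of $C$ and the ordinal points of rank at least $m$. Here we use that each point of $C$ lies in $C_n$ for arbitrarily large $n$. Hence

$$T_n=\overline{H^\circ}\cap(X_n\setminus X_{n+1})$$

is exactly the set of points $t$ in gaps of type $n$, and $\overline{T_n}\cap C=C_n$. The sets $\overline{T_n}$ are unions of $\mathcal R$-answers, and they separate the points of $C$. So $\mathcal R$ is uncountable. Contradiction. □

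## Chapter 7. Simplicity: Found or Made?

It would be an embarrassment for the justification of Ockham's razor if repairing one kind of indirectness always threatened to create the other. Examples 1 and 2 show that the conflict can occur. But it can always be avoided in a solvable dispute among finitely many theories over a metrizable space. Over any other space, it can be avoided in such a dispute if articulations may mention the order in which the data arrive.

The articulation that achieves this is partly the inquirer's work. Our construction makes many arbitrary choices, and we do not claim that it is computable. Still, the problem sets the limits. An Ockham refinement exists only if the original question is solvable and rooted, and over data streams that is the only constraint. Within those limits, simplicity can be made a sufficient guide to the truth, though sometimes only by giving up stratification.
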